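# Self-Tuning with a Fixed Window in Linear Quadratic Gaussian (LQG) Control

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard approach to adaptive LQG control regresses the current output on the last $H$ inputs and outputs. This truncates a Kalman filter with infinite memory, so existing guarantees let $H$ grow like $\log T$, where $T$ is the horizon. We ask what happens to the truncation bias when $H$ stays fixed and the controller improves.

For almost every stable plant of order $n$, take $H=3n$ and any stabilizing linear policy with memory $n$ and white dither. We prove that the bias of the first $2n$ coefficients is at most a constant times the **excess control cost** of the policy. It is also bounded below by the excitation level of the data. The upper bound holds because a good controller writes the filter state into its own inputs, where the regression can read it.

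This gives LqgTune, which uses uncorrected least squares and attains regret $\mathcal O(\sqrt{T\log(1/\delta)})$ with probability $1-\delta$. Its window is $3n$, after a warm-up whose window is also independent of $T$. In contrast, under general unknown feedback, no method based on the law of the window can avoid the usual truncation error.

## 1 Introduction

An adaptive controller learns from data that it generates itself. When the state is hidden, the best prediction of the next output depends on the entire history, and the learner must decide how much of it to use.

The LqgOpt algorithm of Lale et al. (2020a) uses the last $H$ samples. It fits a truncated autoregressive exogenous (ARX) model, converts the coefficients to a state-space model, and designs a controller. The omitted history contributes a bias of order $\|\bar A^H\|$, where $\bar A$ is the state matrix of the Kalman predictor. Lale et al. suppress this bias by taking $H$ proportional to $\log T$. They separately assume that the closed loop is persistently exciting.

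We ask whether the controller can remove the bias. Such an effect is known for minimum variance control, where biased least squares can tune itself to the right regulator (Åström and Wittenmark, 1973). LQG control needs more. Its optimal law depends on the response to inputs that the optimal controller never applies, so predicting well along the closed-loop trajectory is not enough.

**Contributions:** We show that, for finite-memory linear policies with white dither,
$$
\min\{1,\text{excitation}\}\ \lesssim\ \text{bias of the leading coefficients}\ \lesssim\ \text{excess cost}.
$$
Persistent excitation therefore forces a bias, while near-optimal control removes it. Excess cost is quadratic in the model error, so one round of control and refitting squares that error, up to terms from dither and sampling. We turn this into a regret bound with a fixed window and no excitation assumption (Table 1).

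We also identify the limits of the effect. It fails for white open-loop inputs and for the usual way of adding dither to a Kalman-filter controller. For every plant in the class, some feedback makes its windows indistinguishable from those of another plant at distance of order $\|\bar A^H\|$.

The exponent $1/2$ is attainable by other methods (Section 6). What is new is that the truncated regression attains it with neither a growing window nor a bias correction. Our constants depend on the plant, and we exclude an explicit set of plants of measure zero.

**Table 1.** LQG regret bounds based on truncated ARX regression.

| Work | Regret | Window | Closed-loop excitation |
|---|---|---|---|
| Lale et al. (2020a) | $\tilde{\mathcal O}(\sqrt T)$ | order $\log T$ | assumed |
| Athrey et al. (2024) | $\tilde{\mathcal O}(\sqrt T)$ | order $\log T$ | vanishing dither |
| **This work** | $\mathcal O(\sqrt{T\log(1/\delta)})$ | $3n$ (a larger constant in warm-up) | vanishing dither |

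## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\dagger$ for the pseudoinverse. The vector $a_{i:j}$ stacks $a_i,\dots,a_j$, oldest first. The matrix $\mathbf O(A,C,k)$ stacks $C,CA,\dots,CA^{k-1}$. Unless stated otherwise, $\lesssim$ hides constants that depend only on the plant, noise levels, cost weights, regularizer and window lengths.

The plant $\Theta=(A,B,C)$ is
$$
x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+z_t,
$$
with $x_t\in\mathbb R^n$, $y_t\in\mathbb R^m$ and $u_t\in\mathbb R^p$. The noises $w_t\sim\mathcal N(0,\sigma_w^2I)$ and $z_t\sim\mathcal N(0,\sigma_z^2I)$ are independent, with positive variances. The agent sees $y_t$, chooses $u_t$, and pays $c_t=y_t^\top Qy_t+u_t^\top Ru_t$, where $Q\succeq0$ and $R\succ0$. With $J_*$ the optimal average cost,
$$
\mathrm{Regret}(T)=\sum_{t<T}(c_t-J_*).
$$

Let $P$ and $\Sigma$ be the stabilizing solutions of the control and filtering Riccati equations. Define
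$$
\Lambda=R+B^\top PB,\quad K_0=\Lambda^{-1}B^\top P,\quad K=K_0A,\quad \Sigma_e=C\Sigma C^\top+\sigma_z^2I,
$$
$$
L=\Sigma C^\top\Sigma_e^{-1},\quad F=AL,\quad \bar A=A-FC,\quad G=[F\ \ B],\quad D=K_0\bar A .
$$
Following Lale et al. (2020a), we take $x_0\sim\mathcal N(0,\Sigma)$. Write $f_t=(y_t,u_t)$ and $s_t=\hat x_{t|t-1}$, with $s_0=0$. The predictor form is
$$
s_{t+1}=\bar As_t+Gf_t,\qquad y_t=Cs_t+e_t. \tag{1}
$$
The innovations $e_t\sim\mathcal N(0,\Sigma_e)$ are i.i.d. and independent of the agent's randomization. The deviation from the optimal input is
$$
d_t=u_t+K\hat x_{t|t}=u_t+K_0Fy_t+Ds_t. \tag{2}
$$
Substitution, and the standard completion of squares for a causal policy $\pi$ in stationarity, give
$$
s_{t+1}=(A-BK)(s_t+Le_t)+Bd_t,\qquad J(\pi)-J_*=\mathbb E[d_t^\top\Lambda d_t]. \tag{3}
$$

**Assumption 2.1.** We have $\rho(A)<1$, the pairs $(A,B)$ and $(A,F)$ are controllable, and $(A,C)$ is observable.

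These are the structural assumptions of Lale et al. (2020a), without their contractibility condition. They imply that $(\bar A,F)$ is controllable and $(\bar A,C)$ is observable. Since $F=AL$, they also force $A$ to be invertible. Hence $\bar A=A(I+\sigma_z^{-2}\Sigma C^\top C)^{-1}$ is invertible, and the predictor has infinite memory.

**Assumption 2.2.** The pair $(\bar A,D)$ is observable.

Equivalently, the usual realization of the optimal controller is observable. Both assumptions are in force unless we say otherwise.

**Lemma 2.1.** If $Q\ne0$, Assumption 2.2 holds for Lebesgue-almost every $(A,B,C)$ with $\rho(A)<1$.

**Definition 2.1.** Fix $\ell\ge n$ and let $\psi_t=f_{t-\ell:t-1}$. The *window policy* $\pi=(\mathbf K,\varepsilon)$, with $\varepsilon>0$, is
$$
u_t=\mathbf K\begin{bmatrix}y_t\\ \psi_t\end{bmatrix}+v_t,\qquad v_t\overset{\text{i.i.d.}}\sim\mathcal N(0,\varepsilon^2I).
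$$
The state $\chi_t=(s_t,\psi_t)$ then follows a linear system driven by $(e_t,v_t)$, with state matrix $\mathcal A_{\mathbf K}$. We call $\mathbf K$ *stabilizing* if $\rho(\mathcal A_{\mathbf K})<1$.

## 3 Adaptive Control via LqgTune

Put $h=2n$, $H=h+\ell$ and $\phi_t=f_{t-H:t-1}$. With $M_k=C\bar A^{k-1}G$, equation (1) gives
$$
y_t=\sum_{k=1}^HM_kf_{t-k}+e_t+C\bar A^Hs_{t-H}.
$$
For a fixed $\lambda\ge0$, we use the regression of Lale et al. (2020a,b),
$$
\hat X\in\arg\min_X\ \sum_t\|y_t-X\phi_t\|^2+\lambda\|X\|_F^2. \tag{4}
$$
The sum runs over windows contained in one epoch. Let $[X]_h$ denote the blocks of $X$ that multiply the newest $h$ samples. We use $[\hat X]_h$ to estimate $\mathbf M=[M_h,\dots,M_1]$ and discard the other blocks. The design map $\mathsf K$, which turns this estimate into a gain, is defined in Section 3.3.

> **Algorithm 1: LqgTune**
>
> **Input:** $n,Q,R,\lambda,\delta,T_w$ and $\ell_w\ge\ell\ge n$. Set $\iota=\log(e/\delta)$.
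>
> **Warm-up.** Apply independent inputs $u_t\sim\mathcal N(0,I)$ for $t<T_w$. Solve (4) with window $h+\ell_w$ and set $\hat{\mathbf M}_0=[\hat X]_h$.
>
> **Adaptive control.** For $i=0,1,\dots$:
> 1. Set $N_i=2^iT_w$ and $\varepsilon_i=(\iota/N_i)^{1/4}$.
> 2. Run the window policy $(\mathsf K(\hat{\mathbf M}_i),\varepsilon_i)$ for $N_i\le t<2N_i$.
> 3. Solve (4) on this epoch with window $H$ and set $\hat{\mathbf M}_{i+1}=[\hat X]_h$.

**Theorem 3.1 (Regret with a Fixed Window).** Fix $\ell\ge n$; the choice $\ell=n$ gives $H=3n$. There is an $\ell_0$ such that, for each $\ell_w\ge\ell_0$, there are constants $\kappa_0,\kappa$ with the following property. For all $\delta\in(0,1)$ and $T\ge T_w\ge\kappa_0\iota$, with probability at least $1-\delta$,
$$
\mathrm{Regret}(T)\le\kappa\big(T_w+\sqrt{T\iota}\big),
$$
and the estimate in use at time $T$ satisfies
$$
\|\hat{\mathbf M}_i-\mathbf M\|\le\kappa\big((T_w/T)^2+(\iota/T)^{1/4}\big).
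$$
None of $\ell_0,\kappa_0,\kappa$ depends on $T$, $T_w$ or $\delta$. In particular, $T_w=\lceil\kappa_0\iota\rceil$ gives regret $\mathcal O(\sqrt{T\log(e/\delta)})$.

The algorithm does not know $T$, and the size of its regression never grows.

### 3.1 Learning the ARX Model with a Fixed Window

Unrolling (1) and (2) over $\ell$ steps gives
$$
s_t=\bar A^\ell s_{t-\ell}+\mathcal C\psi_t,\qquad d_{t-\ell:t-1}=O_Ds_{t-\ell}+\mathcal T\psi_t. \tag{5}
$$
Here $\mathcal C=[\bar A^{\ell-1}G,\dots,G]$ and $O_D=\mathbf O(\bar A,D,\ell)$. The matrix $\mathcal T$ is block lower triangular Toeplitz, with diagonal block $[K_0F\ \ I]$ and $k$th subdiagonal block $D\bar A^{k-1}G$. Set
$$
W=\bar A^\ell O_D^\dagger,\qquad \Psi=\mathcal C-W\mathcal T .
$$
Since $O_D^\dagger O_D=I$, eliminating $s_{t-\ell}$ from (5) proves the following.

**Lemma 3.1 (State Readout).** For any inputs and $t\ge\ell$,
$$
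s_t=\Psi\psi_t+Wd_{t-\ell:t-1}.
$$

Thus $\ell$ samples determine the filter state up to the control errors made during those samples. For a scalar plant with $\ell=1$, the identity reads $s_t=(B-1/K_0)u_{t-1}+d_{t-1}/K_0$.

For a policy $\pi$ in stationarity, define
$$
\Gamma_\pi=\mathbb E[\phi_t\phi_t^\top],\qquad X_\pi=\mathbb E[y_t\phi_t^\top]\Gamma_\pi^{-1},\qquad \mathrm{Bias}(\pi)=\big\|[X_\pi]_h-\mathbf M\big\|.
$$

**Theorem 3.2 (Excitation, Bias and Cost).** Every stabilizing window policy satisfies
$$
\min\{1,\sigma_{\min}(\Gamma_\pi)\}\ \lesssim\ \mathrm{Bias}(\pi)\ \lesssim\ J(\pi)-J_* .
$$
The constants depend on neither $\mathbf K$ nor $\varepsilon$.

Appendix A proves this through an exact formula. The oldest $\ell$ samples absorb the part of $s_{t-h}$ that they predict. The remainder is independent of the later dither, so its effect on the leading coefficients is not amplified as $\varepsilon\to0$.

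Under the optimal controller, $\phi_t$ is a linear function of $s_{t-H}$ and $H$ outputs. Its covariance has rank at most $n+mH<(m+p)H$. We therefore cannot use the closed-loop excitation bound in Lemma 3.2 of Lale et al. (2020a). The next result, proved in Appendix B, allows the covariance to degenerate.

**Theorem 3.3 (One Epoch).** Fix a compact set of stabilizing gains. There are $\kappa$ and $\varrho<1$ with the following property. Run $\pi=(\mathbf K,\varepsilon)$, with $\mathbf K$ in this set and $\varepsilon\le1$, for $N$ steps from any state $\chi_0$. For $\gamma\ge1$, put
$$
\omega=\sqrt{\frac\gamma N}+\frac{\gamma+\|\chi_0\|^2}{N\varepsilon^2}.
$$
With probability at least $1-\kappa e^{-\gamma}$:

1. $\|\hat X-X_\pi\|\le\kappa\omega/\varepsilon$, provided $\omega\le1/\kappa$.
2. $\sum_{t<N}(c_t-J(\pi))\le\kappa\big(\sqrt{N\gamma}+\gamma+\|\chi_0\|^2\big)$.
3. $\|\chi_N\|^2\le\kappa\big(\gamma+\varrho^N\|\chi_0\|^2\big)$.

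### 3.2 Controller Realization

Replacing $s_t$ by $\Psi\psi_t$ in the optimal law gives the gain
$$
\mathbf K_*=-[K_0F\ \ \ D\Psi]. \tag{6}
$$
This realization can have more poles than the Kalman-filter controller. Using the pseudoinverse in $W$ makes the extra poles stable.

**Lemma 3.2.** There is a closed ball around $\mathbf K_*$ in which every gain is stabilizing. For $\mathbf K$ in this ball and $\varepsilon\le1$,
$$
J(\mathbf K,\varepsilon)-J_*\lesssim\|\mathbf K-\mathbf K_*\|^2+\varepsilon^2 .
$$

### 3.3 Recovering the System Parameters

We use the Ho–Kalman procedure (Ho and Kalman, 1966), as LqgOpt does. From $\hat{\mathbf M}$, form the block Hankel matrices
$$
\hat{\mathcal H}^-=[\hat M_{i+j-1}]_{i,j\le n},\qquad \hat{\mathcal H}^+=[\hat M_{i+j}]_{i,j\le n}.
$$
Factor the best rank-$n$ approximation of $\hat{\mathcal H}^-$ as $U_1U_2$, with inner dimension $n$. Let $\hat C$ be the first block row of $U_1$, and let $[\hat F\ \hat B]$ be the first block column of $U_2$. Set
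$$
\hat{\bar A}=U_1^\dagger\hat{\mathcal H}^+U_2^\dagger,\qquad \hat A=\hat{\bar A}+\hat F\hat C.
$$
Then $\mathsf K(\hat{\mathbf M})$ is the gain (6) computed for this model. If a step is undefined, the gain is set to zero.

**Lemma 3.3.** For $\hat{\mathbf M}$ in a neighborhood of $\mathbf M$, we have $\|\mathsf K(\hat{\mathbf M})-\mathbf K_*\|\lesssim\|\hat{\mathbf M}-\mathbf M\|$.

Lemmas 2.1, 3.2 and 3.3 are proved in Appendix C.

## 4 Regret Analysis of LqgTune

Combining Theorem 3.2 with Lemmas 3.2 and 3.3 gives the self-tuning property.

**Lemma 4.1 (Refitting Squares the Error).** There are $r_0,\kappa_1>0$ with the following property. If $\eta=\|\hat{\mathbf M}-\mathbf M\|\le r_0$ and $\varepsilon\le1$, then $\mathsf K(\hat{\mathbf M})$ lies in the ball of Lemma 3.2, and $\pi=(\mathsf K(\hat{\mathbf M}),\varepsilon)$ satisfies
$$
\max\{J(\pi)-J_*,\ \mathrm{Bias}(\pi)\}\le\kappa_1(\eta^2+\varepsilon^2).
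$$

The warm-up therefore only needs to reach a fixed accuracy. Afterwards, the sampling error in epoch $i$ is of order $\varepsilon_i$, and the truncation bias falls to order $\varepsilon_i^2$. The epoch then costs order $N_i\varepsilon_i^2=\sqrt{N_i\iota}$, and the last epochs dominate the sum. Appendix D gives the proof of Theorem 3.1.

The proof is unchanged if $\hat{\mathbf M}_i$ is replaced by any coefficients within $\mathcal O(\varepsilon_i)$ of it. An optimistic selection within that radius is thus allowed, but is not needed.

## 5 Limits of Fixed Windows

Without a restriction on the feedback, the truncation error is intrinsic to the window.

**Theorem 5.1 (General Feedback).** Let $\Theta$ satisfy Assumption 2.1. There is $c>0$ such that, for every $H\ge1$, there are a stabilizing causal linear policy with Gaussian randomization and a plant $\Theta'$ with the following properties.

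1. $\Theta'$ has the same order and noise levels as $\Theta$, and satisfies Assumption 2.1.
2. The stationary law of $f_{t-H:t}$ for $\Theta$ under this policy equals its law for $\Theta'$ under independent $\mathcal N(0,I)$ inputs.
3. The common covariance matrix is at least $cI$.
4. $\|\mathbf M(\Theta')-\mathbf M(\Theta)\|\ge c\|\bar A^H\|$.

Any estimator whose limit depends only on the law of the window therefore errs by at least $c\rho(\bar A)^H/2>0$ on one of the two plants. Under general unknown feedback, polynomial accuracy in $T$ requires such estimators to use $H\gtrsim\log T$.

Three specific ingredients of our result also matter.

**Proposition 5.1.** Fix any $\ell\ge n$.

(a) *Feedback.* Let $n=m=p=1$, $0<A<1$, $B\ne0$, $C=1$ and $Q>0$. If $\pi$ applies white open-loop inputs, the gain $\mathsf K([X_\pi]_h)$ is either not stabilizing or has excess cost bounded away from zero for all $\varepsilon$.

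(b) *The window realization.* The policy $u_t=-K\hat x_{t|t}+v_t$, using the exact Kalman filter, has excess cost $\varepsilon^2\operatorname{Tr}\Lambda$. Yet $\mathrm{Bias}\gtrsim1$ for all $\varepsilon\in(0,1]$.

(c) *Observability.* Suppose Assumption 2.2 fails and the stationary covariance $S_*$ of $s_t$ under optimal control is nonsingular. Then $(\mathbf K_*,\varepsilon)$ has excess cost $\mathcal O(\varepsilon^2)$, but $\mathrm{Bias}\gtrsim1$.

Both results are proved in Appendix E.

## 6 Related Works

**Self-tuning.** Åström and Wittenmark (1973) discovered that biased least squares can yield the minimum variance regulator. For LQG costs, certainty equivalence without exploration can settle on a wrong controller (Lin et al., 1985; van Schuppen, 1994).

The closest idea to ours is implicit modelling (Casalino et al., 1987; Mosca and Zappa, 1989). It shows that an ARMAX plant under suitable undithered feedback admits exact finite ARX descriptions. Al Makdah et al. (2022) express the optimal LQG controller as static feedback on a finite window. Lemma 3.1 is a version of these observations with an error term. Implicit models are not unique, however, and need not describe the response to other inputs. Theorem 3.2 shows that dither selects one whose leading blocks approach the true ones, and it controls the error away from the optimum.

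**Identification.** Consistency results for ARX-based closed-loop identification let the past horizon grow (Ljung and Wahlberg, 1992; Chiuso and Picci, 2005; Lee and Lamperski, 2020). Theorem 5.1 shows why this is needed under general feedback. Our bias formula uses the familiar interpretation of a finite-window regression as a transient Kalman filter (Van Overschee and De Moor, 1994). The stability argument in Lemma 3.2 is a block version of a result of Kumaresan (1983) on minimum-norm prediction filters.

**Regret.** Mania et al. (2019) prove that the loss of certainty-equivalent LQG control is quadratic in the model error. Athrey et al. (2024) combine this with additive exploration and a logarithmic window. Proposition 5.1(b) concerns their form of exploration. Ziemann and Sandberg (2025) give $\sqrt T$ lower bounds for a class of partially observed systems.

Liu (2026) obtains $\mathcal O(\sqrt T)$ expected regret on known compact families with positive definite output and input weights. That method matches finitely many moments of the residuals of a recursive filter by searching over the family, so it avoids truncated regression altogether. Our result concerns the truncated regression itself. To our knowledge, it is the first consistency or sublinear regret guarantee for that estimator with a fixed window on this class of plants.

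## 7 Conclusion

The truncation bias in adaptive LQG control depends on the quality of the controller that produced the data. For window policies, the bias of the leading coefficients is at most proportional to the excess cost. A window of length $3n$ then suffices for square-root regret on almost every stable plant.

The self-tuning argument is local, and we use a warm-up to enter its region of attraction. We do not know when the iteration converges from open loop with $H=3n$ throughout, or what rate it attains when data from all epochs are pooled.

# Appendix

Appendix A computes the bias, and Appendix B bounds the sampling error. Appendix C treats the controller and the design map. Appendix D combines these into the regret bound. Appendix E proves the negative results.

## A The Truncation Bias, Proof of Theorem 3.2

**Excitation.** Put $\nu=\varepsilon^2/(1+\|\mathbf K\|^2)$. By (1) and Definition 2.1, the standard white noise $(\Sigma_e^{-1/2}e_t,\,v_t/\varepsilon)$ is obtained from $f$ by a square stable filter. The squared norm of this filter on the unit circle is $\lesssim1+1/\nu$. The spectral density of $f$ is therefore $\gtrsim\min\{1,\nu\}I$. Hence, for summable coefficients $a_k$,
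$$
\operatorname{Var}\Big(\sum_ka_k^\top f_{t-k}\Big)\gtrsim\min\{1,\nu\}\sum_k\|a_k\|^2. \tag{7}
$$
In particular, $\Gamma_\pi\succ0$.

Let $a$ be a top unit left singular vector of $\mathbf K$. Then $a^\top v_{t-1}$ is a linear functional of $\phi_t$ with variance $\varepsilon^2$ and squared coefficient norm $1+\|\mathbf K\|^2$. Thus
$$
\sigma_{\min}(\Gamma_\pi)\le\nu. \tag{8}
$$

**The unexplained state.** Let $\tau=t-h$ and write
$$
s_\tau=\mathbb E[s_\tau\mid\psi_\tau]+\xi,\qquad \Pi=\operatorname{Cov}(\xi).
$$
In the expansion of $\xi$ in past samples, the coefficient of $f_{\tau-k}$ is $\bar A^{k-1}G$ for every $k>\ell$. Since $\bar A$ is invertible and $(\bar A,G)$ is controllable, (7) gives
$$
\sigma_{\min}(\Pi)\gtrsim\min\{1,\nu\}. \tag{9}
$$
Conditional expectation minimizes mean squared error. Lemma 3.1 and (3) therefore give
$$
\operatorname{Tr}\Pi\le\mathbb E\|s_\tau-\Psi\psi_\tau\|^2\le\frac{\ell\|W\|^2}{\sigma_{\min}(\Lambda)}\,\big(J(\pi)-J_*\big). \tag{10}
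$$

**The exact bias.** For $0\le j\le h$, define
$$
\tilde y_j=y_{\tau+j}-\sum_{k=1}^jM_kf_{\tau+j-k}-C\bar A^j\,\mathbb E[s_\tau\mid\psi_\tau].
$$
By (1), $\tilde y_j=C\bar A^j\xi+e_{\tau+j}$. The policy has memory $\ell$, so $v_\tau,\dots,v_{t-1}$ are linear functions of $\phi_t$. The map
$$
\phi_t\longmapsto(\psi_\tau,\ \tilde y_{0:h-1},\ v_{\tau:t-1})
$$
is unit lower triangular in chronological order, and hence invertible.

The Gaussian vectors $\psi_\tau$, $\xi$, $e_{\tau:t}$ and $v_{\tau:t-1}$ are mutually independent. Consequently,
$$
\mathbb E[y_t\mid\phi_t]=\sum_{k=1}^hM_kf_{t-k}+C\bar A^h\,\mathbb E[s_\tau\mid\psi_\tau]+C\bar A^h\,\mathbb E[\xi\mid\tilde y_{0:h-1}].
$$
Let $O=\mathbf O(\bar A,C,h)$ and $\Omega=I_h\otimes\Sigma_e$. Gaussian conditioning gives
$$
\mathbb E[\xi\mid\tilde y_{0:h-1}]=\Pi_+O^\top\Omega^{-1}\tilde y_{0:h-1},\qquad
\Pi_+=(\Pi^{-1}+O^\top\Omega^{-1}O)^{-1}=\operatorname{Cov}(s_\tau\mid\phi_t).
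$$
Let $\mathcal L$ be the coefficient of $f_{\tau:t-1}$ in the definition of $\tilde y_{0:h-1}$. It is block lower triangular Toeplitz, with diagonal block $[I\ \ 0]$ and subdiagonal blocks $-M_k$. Reading off the newest $h$ coefficients yields
$$
[X_\pi]_h-\mathbf M=C\bar A^h\,\Pi_+\,O^\top\Omega^{-1}\mathcal L. \tag{11}
$$

The matrix $O^\top\Omega^{-1}\mathcal L$ has full row rank and depends on neither $\pi$ nor $\ell$. With constants independent of both,
$$
\mathrm{Bias}(\pi)\asymp\|C\bar A^h\Pi_+\|\lesssim\|\Pi\|. \tag{12}
$$
The upper bound follows from (10). By (9), $\sigma_{\min}(\Pi_+)\gtrsim\min\{1,\nu\}$. Since $C\bar A^h\ne0$, the lower bound follows from (8). Only (10) used Assumption 2.2. $\square$

## B Sampling Error, Proof of Theorem 3.3

We use Lemma 1 of Laurent and Massart (2000) in the following form. If $g\sim\mathcal N(0,S)$, then with probability at least $1-2e^{-\gamma}$,
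$$
\big|\|g\|^2-\operatorname{Tr}S\big|\le2\|S\|_F\sqrt\gamma+2\|S\|\gamma. \tag{13}
$$

By compactness, there is $\varrho\in[1/2,1)$ with $\|\mathcal A_{\mathbf K}^t\|\lesssim\varrho^t$ uniformly. Stationary second moments are thus uniformly bounded. Let a superscript $\circ$ denote a stationary copy driven by the same noises from time $0$ onward.

Write $\Gamma=\Gamma_\pi$. By (7), $\|\Gamma^{-1/2}\|\lesssim1/\varepsilon$. Since $X_\pi\Gamma X_\pi^\top\preceq\operatorname{Cov}(y_t^\circ)$, we also have $\|X_\pi\|\lesssim1/\varepsilon$. Define
$$
\zeta_t=\big(\Gamma^{-1/2}\phi_t,\ \ y_t-X_\pi\phi_t\big).
$$
The matrix $Z=\operatorname{Cov}(\zeta_t^\circ)$ is bounded and block diagonal, with first block $I$.

**Concentration uniform in $\varepsilon$.** Let $g_t$ be any fixed scalar linear functional of $f^\circ_{t-H:t}$. Its transfer function from $(\Sigma_e^{-1/2}e,\,v/\varepsilon)$ has the form
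$$
q(z)/\det(I-z\mathcal A_{\mathbf K}),
$$
where $z$ is the delay and $q$ is a row of polynomials of degree at most $H+\dim\chi$. On the unit circle, the modulus of the denominator is uniformly bounded above and away from zero. Also,
$$
\sup_{|z|=1}\|q(z)\|^2\le(\deg q+1)\|q\|_{L^2}^2 .
$$
The spectral density of $g$ is therefore $\lesssim\operatorname{Var}(g_t)$, however large the coefficients of the functional are. The same bound holds for the operator norm of the covariance of any segment of $g$.

Apply (13) to sums and differences of coordinates of $\zeta^\circ$. Apply it also to $(\varrho^{t/2}\zeta_t^\circ)_t$, $\chi_0^\circ$ and $\chi_N^\circ$. With failure probability $\lesssim e^{-\gamma}$,
$$
\Big\|\sum_{t=H}^{N-1}(\zeta_t^\circ\zeta_t^{\circ\top}-Z)\Big\|\lesssim\sqrt{N\gamma}+\gamma,\qquad
\sum_{t=H}^{N-1}\varrho^t\|\zeta_t^\circ\|^2+\|\chi_0^\circ\|^2+\|\chi_N^\circ\|^2\lesssim\gamma .
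$$

**The transient.** We have $\|\zeta_t-\zeta_t^\circ\|\lesssim\varrho^t\|\chi_0-\chi_0^\circ\|/\varepsilon$. For any vectors $a,b$,
$$
\|aa^\top-bb^\top\|\le\varrho^t\|b\|^2+2\varrho^{-t}\|a-b\|^2.
$$
Summing over $t$ gives
$$
\Big\|\sum_{t=H}^{N-1}(\zeta_t\zeta_t^\top-Z)\Big\|\lesssim\sqrt{N\gamma}+\frac{\gamma+\|\chi_0\|^2}{\varepsilon^2}=N\omega. \tag{14}
$$

**Conclusion.** The normal equations of (4) read
$$
(\hat X-X_\pi)\Gamma^{1/2}\Big[\Gamma^{-1/2}\Big(\sum_t\phi_t\phi_t^\top+\lambda I\Big)\Gamma^{-1/2}\Big]
=\sum_t(y_t-X_\pi\phi_t)(\Gamma^{-1/2}\phi_t)^\top-\lambda X_\pi\Gamma^{-1/2}.
$$
Both terms involving $\lambda$ are $\lesssim\varepsilon^{-2}\le N\omega$. By (14), the bracket equals $(N-H)I+\mathcal O(N\omega)$, and the right side is $\mathcal O(N\omega)$. A sufficiently small $\omega$ also forces $N\ge2H$. This proves part 1.

For part 2, repeat the argument for (14) with $f_t$ in place of $\zeta_t$, summing from $t=0$. No factor $1/\varepsilon$ appears, and $c_t$ is a fixed quadratic form in $f_t$. Part 3 follows from $\chi_N-\chi_N^\circ=\mathcal A_{\mathbf K}^N(\chi_0-\chi_0^\circ)$. $\square$

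## C The Controller and the Design Map

On the set $\rho(A)<1$, both stabilizing Riccati solutions exist and are real analytic in the parameters. This follows from the implicit function theorem, since each equation linearizes to an invertible Lyapunov operator.

**Proof of Lemma 2.1.** The determinant of $\mathbf O(\bar A,D,n)^\top\mathbf O(\bar A,D,n)$ is analytic on the connected open set of triples with $\rho(A)<1$. It suffices to find one point where it is nonzero.

Take $A$ diagonal with distinct entries in $(0,1)$. Take $C_1=a\mathbf 1^\top$ with $a^\top Qa>0$. Then
$$
P_1=\sum_{k\ge0}A^kC_1^\top QC_1A^k\succ0.
$$
Choose $B_1$ so that $R^{-1}B_1^\top P_1A$ is the all-ones matrix. For the plants $(A,\theta B_1,\theta C_1)$, as $\theta\to0$,
$$
\bar A\to A,\qquad P/\theta^2\to P_1,\qquad D/\theta^3\to R^{-1}B_1^\top P_1A .
$$
The limiting pair is observable, so $(\bar A,D)$ is observable for small $\theta\ne0$. $\square$

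**Proof of Lemma 3.2.** Under $(\mathbf K,\varepsilon)$, Lemma 3.1 and (2) give, for $t\ge\ell$,
$$
d_t=DW\,d_{t-\ell:t-1}+(\mathbf K-\mathbf K_*)\begin{bmatrix}y_t\\ \psi_t\end{bmatrix}+v_t. \tag{15}
$$
The companion matrix $\mathsf Z$ of the homogeneous recursion is the nilpotent block shift $\mathsf S$, with its zero last block row replaced by $DW$.

We have $\mathsf ZO_D=O_D\bar A$. Thus the range of $O_D$ is invariant, and $\mathsf Z$ is stable on it. On its orthogonal complement $W$ vanishes, so $\mathsf Z$ agrees with $\mathsf S$. Each remaining eigenvalue is therefore an eigenvalue of a compression of $\mathsf S$, and has the form $b^*\mathsf Sb$ with $\|b\|=1$. Its modulus is at most $1$. Equality would make $b$ an eigenvector of the nilpotent matrix $\mathsf S$ with a nonzero eigenvalue. Hence $\rho(\mathsf Z)<1$.

Now take $\mathbf K=\mathbf K_*$ and $e=v=0$, with any initial state. Then $d_t\to0$ by (15), and $s_t\to0$ by (3). It follows that $f_t=(Cs_t,\,d_t-Ks_t)\to0$, so $\mathbf K_*$ is stabilizing.

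By continuity, all gains in a small closed ball are stabilizing, with uniformly bounded stationary second moments for $\varepsilon\le1$. In (15), a fixed stable filter is then driven by an input with second moment $\lesssim\|\mathbf K-\mathbf K_*\|^2+\varepsilon^2$. The same bound holds for $\mathbb E\|d_t\|^2$, and (3) completes the proof. $\square$

**Proof of Lemma 3.3.** The gain (6) is invariant under changes of state coordinates, because $(O_DS)^\dagger=S^{-1}O_D^\dagger$ for invertible $S$ and full-column-rank $O_D$. Different rank-$n$ factorizations in Section 3.3 give similar models. We may therefore choose a convenient one.

The true Hankel matrix $\mathcal H^-$ has rank $n$. Near it, the projector $\hat{\mathcal P}$ onto the top $n$ left singular vectors of $\hat{\mathcal H}^-$ is analytic. Choose
$$
U_1=\hat{\mathcal P}\,\mathbf O(\bar A,C,n),\qquad U_2=U_1^\dagger\hat{\mathcal H}^- .
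$$
The resulting model is analytic in $\hat{\mathbf M}$ and equals $(\bar A,G,C)$ at $\mathbf M$. The gain is analytic in the model, since $O_D$ keeps full column rank nearby. The composition is locally Lipschitz. $\square$

## D Regret Analysis, Proof of Theorem 3.1

Let $r=\min\{r_0,1/(4\kappa_1)\}$ and $\eta_i=\|\hat{\mathbf M}_i-\mathbf M\|$. We choose $\ell_0$ first and $\kappa_0$ last.

**Confidence levels.** Let $I$ satisfy $N_I\le T<2N_I$, and put $a_i=1+\min\{i,I-i\}$ for $0\le i\le I$. Then
$$
\tfrac12\le a_{i+1}/a_i\le2,\qquad a_i\varepsilon_i\le(1+i)2^{-i/4}\varepsilon_0\le3\kappa_0^{-1/4}. \tag{16}
$$
We apply Theorem 3.3 with $\gamma=b\iota$ in the warm-up and $\gamma=ba_i\iota$ in epoch $i$, stopping the last epoch at $T$. Each application is conditional on the past and on the success of the earlier ones. For a sufficiently large constant $b$, the total failure probability is at most
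$$
3\kappa\sum_{a\ge1}e^{-ab\iota}\le\delta .
$$

**Warm-up.** The warm-up is the stabilizing window policy $(0,1)$ with memory $\ell_w$, started from $\chi_0=0$. By (5),
$$
\Pi\preceq\bar A^{\ell_w}\operatorname{Cov}(s_t)(\bar A^{\ell_w})^\top ,
$$
and this stationary covariance of $s_t$ does not depend on $\ell_w$. By (12), there is $\ell_0\ge\ell$ such that the bias is at most $r/4$ for all $\ell_w\ge\ell_0$. For large $\kappa_0$, Theorem 3.3 then gives
$$
\eta_0\le r/2,\qquad \|\chi_{N_0}\|^2\lesssim\iota,\qquad \mathrm{Regret}(T_w)\lesssim T_w .
$$

**Induction.** We claim that, for a constant $\kappa_2$ and all $i\le I$,
$$
\eta_i\le r,\qquad \|\chi_{N_i}\|^2\le\kappa_2a_i\iota .
$$
Take $\kappa_2\ge4\kappa b$, large enough to cover $i=0$. Suppose the claim holds at some $i<I$. The gain in epoch $i$ lies in the compact ball of Lemma 3.2, so Theorem 3.3 applies. If $\kappa_0$ is large enough that $\kappa\varrho^{T_w}\le1/4$, part 3 gives
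$$
\|\chi_{N_{i+1}}\|^2\le\tfrac12\kappa_2a_i\iota\le\kappa_2a_{i+1}\iota .
$$
Since $\iota/N_i=\varepsilon_i^4$, we have $\omega\lesssim a_i\varepsilon_i^2$, which is small by (16). Part 1 and Lemma 4.1 yield
$$
\eta_{i+1}\le\kappa_1\eta_i^2+\kappa_3a_i\varepsilon_i\le\tfrac14\eta_i+\kappa_3a_i\varepsilon_i, \tag{17}
$$
with $\kappa_3$ independent of $\kappa_0$. By (16), the right side is at most $r$ for large $\kappa_0$. This proves the claim.

**Summation.** For $j<i$ we have $a_j\varepsilon_j\le2^{5(i-j)/4}a_i\varepsilon_i$. Since $2^{5/4}<4$, unrolling (17) gives
$$
\eta_i\lesssim4^{-i}+a_i\varepsilon_i .
$$
As $a_I=1$, this is the stated estimation bound. By Lemma 4.1 and part 2 of Theorem 3.3, the regret in epoch $i$ is
$$
\lesssim N_i(\eta_i^2+\varepsilon_i^2)+\sqrt{N_ia_i\iota}+a_i\iota\ \lesssim\ 8^{-i}T_w+a_i^2\sqrt{N_i\iota}.
$$
Finally,
$$
\sum_{i\le I}a_i^2\sqrt{N_i}\le\sqrt T\sum_{k\ge0}(1+k)^22^{-k/2}\lesssim\sqrt T .
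$$
Adding the warm-up regret proves the theorem. $\square$

## E Proofs of the Negative Results

### E.1 Proof of Theorem 5.1

In this proof, constants do not depend on $H$. Let $z$ be the forward shift and write $V^*(z)=V(1/z)^\top$. Define
$$
\mathsf R=C(zI-A)^{-1},\qquad \mathsf G=\mathsf RB,\qquad \mathsf H=I+\mathsf RF .
$$
Then $y=\mathsf Gu+\mathsf He$. We use the standard identities
$$
\mathsf H\Sigma_e\mathsf H^*=\sigma_w^2\mathsf R\mathsf R^*+\sigma_z^2I,\qquad
\mathsf H^{-1}=I-C(zI-\bar A)^{-1}F,\qquad
\mathsf HC(zI-\bar A)^{-1}=\mathsf R .
$$

**The policy.** Put $k=H+1$ and fix a small $c_0>0$. Choose a rank-one matrix $Y\in\mathbb R^{m\times p}$ with $\|Y\|=c_0$ such that $\Delta=\bar A^kFY$ has norm $c_0\|\bar A^kF\|$. Define the polynomial
$$
V(z)=z^kY-\sum_{j=1}^kC\bar A^{j-1}FY\,z^{k-j}=z^k\mathsf H^{-1}Y+C(zI-\bar A)^{-1}\Delta .
$$
It satisfies
$$
\mathsf HV=z^kY+\mathsf R\Delta,\qquad \sup_{|z|=1}\|V(z)\|\lesssim c_0 .
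$$
Apply the input
$$
u=V^*\Sigma_e^{-1}e+\tilde v,
$$
where $\tilde v$ is an independent stationary Gaussian process with spectral density $I-V^*\Sigma_e^{-1}V$. This density is positive definite for small $c_0$. The policy is causal because $V^*$ is a polynomial in $z^{-1}$ and (1) computes $e_t$ from the data. It is stabilizing because $A$ and $\bar A$ are stable and $V^*$ has a finite impulse response.

**The spectra.** With $\mathsf G'=\mathsf R(B+\Delta)$, direct multiplication gives
$$
\Phi_{uu}=I,\qquad \Phi_{yu}=\mathsf G+\mathsf HV=\mathsf G'+z^kY,
$$
$$
\Phi_{yy}=\mathsf G'\mathsf G'^*+\mathsf R(\sigma_w^2I-\Delta\Delta^\top)\mathsf R^*+\sigma_z^2I+z^kY\mathsf G^*+z^{-k}\mathsf GY^\top .
$$
The terms $z^kY$, $z^kY\mathsf G^*$ and $z^{-k}\mathsf GY^\top$ contain only powers $z^j$ with $|j|>H$. They do not affect the covariance of $f_{t-H:t}$. The remaining terms are the spectra of the plant $(A,B+\Delta,C)$, with process noise covariance $\sigma_w^2I-\Delta\Delta^\top$, under white open-loop inputs.

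**The second plant.** Let $S=(I-\Delta\Delta^\top/\sigma_w^2)^{-1/2}$ and set
$$
\Theta'=\big(SAS^{-1},\ S(B+\Delta),\ CS^{-1}\big).
$$
This change of coordinates restores the process noise covariance $\sigma_w^2I$. Since $\|\Delta\|\lesssim c_0$ and Assumption 2.1 is an open condition, part 1 holds for small $c_0$. Both processes are centered Gaussian, so part 2 follows. For part 3, the open-loop white noise $(e',u)$ of $\Theta'$ is a uniformly bounded filter of $f$. The spectral density of $f$ is then uniformly bounded below, as in (7).

The first $n$ input Markov parameters of the two plants differ by $\mathbf O(A,C,n)\Delta$. These parameters are polynomial functions of $\mathbf M$, because $\mathsf H^{-1}\mathsf G=C(zI-\bar A)^{-1}B$. Hence
$$
\|\mathbf M(\Theta')-\mathbf M(\Theta)\|\gtrsim\|\Delta\| .
$$
The matrix $[F,\dots,\bar A^{n-1}F]$ has full row rank, so $\|\bar A^k\|\lesssim\|\bar A^kF\|$. Since $\bar A$ is invertible, $\|\Delta\|\gtrsim\|\bar A^H\|$. This proves part 4. $\square$

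### E.2 Proof of Proposition 5.1

**(a)** Here $h=2$, $F>0$ and $0<\bar A<1$. Put $g=\bar A^2\Pi_+/\Sigma_e>0$. Formula (11) gives
$$
\hat M_1=[\hat F\ \ B],\qquad \hat M_2=(A-\hat F)\hat M_1+[\theta\ \ 0],
$$
where $\hat F=F+g\bar A>F$ and $\theta=g\big(1-\bar A^2(1-g)\big)>0$. In coordinates with $\hat C=1$, Section 3.3 returns
$$
\hat B=B,\qquad \hat A=A+\frac{\theta\hat F}{\hat F^2+B^2}>A .
$$
The positive solution of $P=Q+A^2PR/(R+B^2P)$ increases with $A>0$. Also, $|K_0|=|B|P/(R+B^2P)$ increases with $P$. Thus $|\hat K_0\hat F|>|K_0F|$.

Under the resulting gain, $d_t$ equals $(K_0F-\hat K_0\hat F)e_t$ plus terms independent of $e_t$. If the gain is stabilizing, (3) bounds its excess cost below by $\Lambda\Sigma_e(K_0F-\hat K_0\hat F)^2>0$.

**A change of variables for (b) and (c).** Let $\tau=t-H$. By (1) and (2), a fixed unit lower triangular map sends $\phi_t$ to the pairs
$$
\check y_j=C\bar A^js_\tau+e_{\tau+j},\qquad \check u_j=-D\bar A^js_\tau+d_{\tau+j},\qquad 0\le j<H. \tag{18}
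$$
Moreover,
$$
X_\pi\phi_t=\sum_{k=1}^HM_kf_{t-k}+C\bar A^H\,\mathbb E[s_\tau\mid\phi_t].
$$

**(b)** Here $d=v$, which gives the cost. By (3), $\operatorname{Cov}(s_\tau)=S_*+\varepsilon^2S_1$, where $S_1\succ0$ is the controllability Gramian of $(A-BK,B)$. Gaussian conditioning shows that the coefficient of $\check u_j$ in $C\bar A^H\mathbb E[s_\tau\mid\phi_t]$ is
$$
-C\bar A^H\,\Xi^{-1}(D\bar A^j)^\top,
$$
where
$$
\Xi=\varepsilon^2(S_*+\varepsilon^2S_1)^{-1}+\sum_{j<H}(\bar A^j)^\top\big(\varepsilon^2C^\top\Sigma_e^{-1}C+D^\top D\big)\bar A^j .
$$
For $\varepsilon\le1$ we have $\|\Xi\|\lesssim1$, so $\sigma_{\min}(\Xi^{-1})\gtrsim1$. The matrices $D\bar A^j$ with $\ell\le j<H$ jointly have full column rank. The coefficients of the newest $h$ pairs in (18) therefore have norm $\gtrsim1$. By triangularity, $[X_\pi]_h-\mathbf M$ equals those coefficients times a fixed invertible matrix.

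**(c)** Let $\mathcal U=\ker O_D\ne\{0\}$. This subspace is $\bar A$-invariant and lies in $\ker D$. Lemma 3.1 now holds up to a term in $\mathcal U$, which $D$ annihilates. Equation (15) and the proof of Lemma 3.2 remain valid. Under $(\mathbf K_*,\varepsilon)$, the deviation $d$ is thus a stable filter of $v$ alone, and the excess cost is $\mathcal O(\varepsilon^2)$.

Condition on the whole sequence $v$. By (3), $s_\tau$ then has covariance $S_*\succ0$. In (18), the $\check u_j$ reveal $s_\tau$ exactly modulo $\mathcal U$, while the $\check y_j$ have nonsingular noise. Hence $\operatorname{Cov}(s_\tau\mid\phi_t,v)$ has range $\mathcal U$ and does not depend on $\varepsilon$.

Observability of $(\bar A,C)$ gives $C\bar A^H\mathcal U=C\mathcal U\ne\{0\}$. Therefore
$$
C\bar A^h\Pi_+(C\bar A^h)^\top=\operatorname{Cov}(Cs_t\mid\phi_t)\succeq\operatorname{Cov}(Cs_t\mid\phi_t,v),
$$
and the right side is a fixed nonzero matrix. By (12), $\mathrm{Bias}\gtrsim1$. $\square$
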